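# Lower Bounds for the Primal-Dual Algorithm for the Survivable Network Design Problem in Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The primal-dual algorithm of Zhao, Nagamochi and Ibaraki for survivable network design in hypergraphs has performance guarantee $d\mathcal H(k)$. Here $d\ge2$ bounds the degree of hyperedges of positive cost, $k$ bounds the requirements, and $\mathcal H(k)=\sum_{j=1}^k 1/j$. We show that the algorithm can lose both factors on one instance. Its worst-case ratio is exactly $d\mathcal H(k)$ whenever $3k\le\max\{2^d,\mathrm e^{d-5}/d\}$, and it is at least $(d-O(\log d))\mathcal H(k)$ for all $d$ and $k$. For fixed $d$ and large $k$ it exceeds $(d-0.35)\ln k$. In multigraphs, where the algorithm is that of Goemans et al., it exceeds $1.69\ln k$ for large $k$. This narrows the gap in their analysis from a factor of 2 to a factor below 1.19. We also show that runs whose dual solutions lie on a single laminar family, as in our tight examples, cannot approach the guarantee when $\mathcal H(k)>d+1$.

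**Keywords:** tight example, primal-dual method, survivable network design problem, connectivity augmentation, hypergraph

## 1 Introduction

An instance of the survivable network design problem in hypergraphs (SNDPHG) consists of a hypergraph with nonnegative hyperedge costs and an integer requirement $r_{st}$ for each pair of vertices. The task is to buy a cheapest set of hyperedges containing $r_{st}$ hyperedge-disjoint $s,t$-paths for every pair. Throughout, hyperedges of positive cost have at most $d$ endpoints and requirements are at most $k$.

For graphs, Williamson et al. [10] gave a primal-dual algorithm that raises connectivity in $k$ phases. Goemans et al. [5] let each phase treat only the cuts of largest deficiency and obtained the guarantee $2\mathcal H(k)$. Zhao, Nagamochi and Ibaraki [11] extended this algorithm to hypergraphs, with guarantee $d\mathcal H(k)$. Better ratios are available by linear programming. Iterative rounding gives 2 for graphs [6] and for element connectivity [4], and the latter result gives $d$ for hypergraphs [12] (see also [2]). Our subject is the primal-dual algorithm itself.

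The closing remark of [11] records two lower bounds: the factor $d$ is tight for a single phase, and the bound $2\mathcal H(k)$ for graphs was shown in [5] to be tight up to a factor of 2. These facts leave open whether the two losses multiply. They are consistent with a true ratio of $O(d+\log k)$. Tight examples have since been found for single-phase primal-dual algorithms for 2-edge-connectivity [1, 3] and for covering set families [7, 8]. We know of no published improvement for the $k$-phase algorithm with growing $k$.

In this paper we show that the losses do multiply. Let $\rho(d,k)$ be the worst-case ratio of the algorithm, so that $\rho(d,k)\le d\mathcal H(k)$.

* If $3k\le\max\{2^d,\mathrm e^{d-5}/d\}$, then $\rho(d,k)=d\mathcal H(k)$ (Theorem 1).
* For fixed $d\ge2$ and $k\to\infty$, we have $\rho(d,k)\ge(\gamma_d-o(1))\ln k$, where
$$\gamma_d=\frac{d^2(1-2^{-1/d})}{\ln2}\ge d-\frac{\ln 2}{2}$$
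(Theorem 2). For graphs, $\gamma_2>1.69$.
* For all $d\ge2$ and $k\ge1$, we have $\rho(d,k)\ge\frac d2\mathcal H(k)$ and $\rho(d,k)\ge(d-O(\log d))\mathcal H(k)$ (Corollary 1).

These lower bounds hold for every way of breaking ties. The instances use parallel edges and edges of zero cost.

Within one phase we use a familiar device: many expensive hyperedges meet in a few shared violated sets, which help to pay for them (compare the examples in [3, 8]). The difficulty is to make one optimal solution tight in all phases. When the deficiency is $j$, its hyperedges should be grouped into cuts of size about $j$, and each hyperedge has only $d$ endpoints with which to take part in all $k$ groupings.

Section 2 describes the algorithm and gives a lemma that determines its behavior on our instances. Sections 3 and 4 prove Theorems 1 and 2. Section 5 shows that the base $\mathrm e$ in Theorem 1 is best possible for laminar examples.

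## 2 Definitions and the Algorithm

Let $(V,E)$ be a hypergraph, with parallel hyperedges allowed, and let $c_e\ge0$ be the cost of $e\in E$. A hyperedge *crosses* $S\subseteq V$ if it meets both $S$ and $V-S$. For $A\subseteq E$, let $\delta_A(S)$ be the set of members of $A$ that cross $S$. Put $r(S)=\max\{r_{st}\mid s\in S,\ t\notin S\}$, with $r(\emptyset)=r(V)=0$. By Menger's theorem, $A$ is feasible if and only if $|\delta_A(S)|\ge r(S)$ for all $S$. Unspecified requirements are 0. We write $r_{\max}$ for the largest requirement and $\mathrm{opt}$ for the optimal cost.

We number the phases of [11] downward, $j=r_{\max},\dots,1$. The set $W$ bought before phase $j$ satisfies $r(S)-|\delta_W(S)|\le j$ for all $S$. The phase starts with $A=\emptyset$ and $y=0$. A set $S$ is *violated* if $r(S)-|\delta_{W\cup A}(S)|=j$. A hyperedge $e\notin W$ is *tight* if the values $y_S$ of the sets it crosses sum to $c_e$. The phase has two steps.

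1. While a violated set exists, raise $y_S$ uniformly on all minimal violated sets, possibly by zero, until a hyperedge outside $W\cup A$ that crosses one of them is tight. Add one such hyperedge to $A$.
2. Scan $A$ in reverse order, discarding each hyperedge whose removal creates no violated set. Buy the rest.

By [11, Lemma 2], the hyperedges bought in a phase cost at most $d\sum_Sy_S$. We define $\rho(d,k)$ as the supremum of the output cost divided by $\mathrm{opt}$, over all runs on feasible instances with parameters at most $d$ and $k$ and with $\mathrm{opt}>0$.

All our instances have the following form. Fix integers $1\le J\le K\le r_{\max}$ and a number $0<\varepsilon<1/K$, and put $\tau_j=1-j\varepsilon$. Let $F$ be the set of hyperedges of zero cost. There are disjoint sets $D_J,\dots,D_K$ of hyperedges of degree $d$, called *decoys*, and each member of $D_j$ costs $d\tau_j$. For $j\ge J-1$ put
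$$G_j=F\cup\bigcup_{i>j}D_i,\qquad p_j(S)=r(S)-|\delta_{G_j}(S)|.$$

**Lemma 1** *Suppose that*

**(a)** *$p_j(S)\le j$ for all $S$ and all $J-1\le j\le K$.*

*Suppose also that for each $J\le j\le K$ there is a nonempty family $\mathcal P_j$ of disjoint sets with the following properties.*

**(b)** *Each $S\in\mathcal P_j$ has $p_j(S)=j$, and each set with $p_j(S)=j$ contains a member of $\mathcal P_j$.*

**(c)** *Each decoy in $D_j$ crosses $d$ members of $\mathcal P_j$, one of which is crossed by no other decoy in $D_j$.*

**(d)** *Each hyperedge $e$ of positive cost that is not a decoy crosses at most $c_e$ members of $\mathcal P_j$.*

*Then in every run and for each $J\le j\le K$, the hyperedges of positive cost bought in phase $j$ are exactly those of $D_j$, and the dual solution of that phase has support $\mathcal P_j$.*

**Proof.** We use downward induction on $j$, showing also that phases $j>K$ buy only from $F$. Thus at the start of phase $j$ we have $G_j-F\subseteq W\subseteq G_j$. As long as $A\subseteq F$,
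$$p_j(S)\le r(S)-|\delta_{W\cup A}(S)|\le j,$$
and the first inequality is an equality exactly when no member of $F-(W\cup A)$ crosses $S$.

The algorithm first adds members of $F$, keeping $y=0$, until no member of $F-(W\cup A)$ crosses a minimal violated set. At that moment every minimal violated set has $p_j(S)=j$, and every set with $p_j(S)=j$ is violated. If $j>K$, then $p_j=p_K\le K$, so no violated set remains. Otherwise (b) and disjointness show that the minimal violated sets are the members of $\mathcal P_j$.

Their variables now rise. Since $p_{j-1}\le j-1$, the set $D_j$ is nonempty. By (c), all its members become tight at the value $\tau_j$. A decoy in $D_i$ with $i<j$ crosses at most $d$ members of $\mathcal P_j$ and costs more than $d\tau_j$, so it is not tight. By (d) and $\tau_j<1$, no other hyperedge of positive cost is tight.

From then on, $p_{j-1}\le j-1$ implies that each violated set is crossed by a tight member of $(F\cup D_j)-(W\cup A)$. Hence $y$ does not change again, and $A\subseteq F\cup D_j$.

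Finally, no member of $F-W$ crosses a set in $\mathcal P_j$. By (c), each $e\in D_j$ is therefore the only member of $(F\cup D_j)-W$ that crosses some initially violated set. So $e$ is added and is not discarded. □

## 3 Examples Attaining the Guarantee

**Definition 1** Put $\nu_a=1/(a(a+1))$ for $a<k$ and $\nu_k=1/k$. A random partition of $\{1,\dots,k\}$ into intervals is *balanced* if, for all $1\le i\le a\le k$, the interval $[i,a]$ is a part with probability $\nu_a$.

Each partition will describe one hyperedge of a cheap solution, and each part will be the set of phases served by one of its endpoints. A balanced partition has $\sum_a a\nu_a=\mathcal H(k)$ parts on average. We need a comparable bound in every outcome.

**Lemma 2** *If $d\ge2$ and $3k\le\max\{2^d,\mathrm e^{d-5}/d\}$, then some balanced partition always has at most $d-1$ parts.*

We derive the tight examples first and prove the lemma afterwards.

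**Theorem 1** *If $d\ge2$ and $3k\le\max\{2^d,\mathrm e^{d-5}/d\}$, then $\rho(d,k)=d\mathcal H(k)$. The ratio is approached on instances in which all positive requirements involve one common sink.*

**Proof.** Balance is a rational linear system in the probabilities of finitely many partitions. By Lemma 2 there is therefore a list of $N$ partitions, each with at most $d-1$ parts, in which every interval $[i,a]$ occurs exactly $N\nu_a$ times. Repeating the list makes $N$ as large as we wish. We assume $N\ge k^2$.

*The instance.* Take a sink $t$, a hub $h$, and the following objects.

* For each $a\le k$, take $N\nu_a$ *blocks of height $a$*. Such a block $b$ has a source $s_b$ and cells $v_{b,1},\dots,v_{b,a}$. Each cell is joined to $s_b$ by one edge of zero cost, and $r_{s_bt}=a$. Exactly $N/j$ blocks have height at least $j$.
* Take vertices $w_{j,l}$ for $1\le j\le k$ and $1\le l\le d-1$, where $w_{k,1}$ is $t$ itself. For $j<k$, join $w_{j,l}$ to $t$ by one edge of zero cost and give it requirement $j+1$ to $t$. For $l\ge2$, give $w_{k,l}$ requirement $k$ to $t$.
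* For each block $b$ of height at least $j$, put the decoy $\{v_{b,j},w_{j,1},\dots,w_{j,d-1}\}$ in $D_j$.
* Match the occurrences of $[i,a]$ in the list bijectively with the cells $v_{b,i}$ of blocks of height $a$. For each partition $\pi$ in the list, add a hyperedge $e_\pi$ of cost 1, consisting of $h$ and the cells matched to the parts of $\pi$. Its degree is at most $d$.
* Join $t$ to $h$, and to each $w_{j,l}\ne t$, by $k$ parallel edges of cost 2.

The parts matched to the cells of a block of height $a$ all contain $a$, so they come from different members of the list. Thus $s_b$ has $a$ hyperedge-disjoint paths $s_b,v_{b,i},h,t$ that use no decoy. The hyperedges other than decoys are therefore feasible, and
$$\mathrm{opt}\le N+2dk^2.\tag{1}$$

We apply Lemma 1 with $J=1$ and $K=k$. Let $\mathcal P_j$ consist of the sets $B_{b,j}=\{s_b,v_{b,1},\dots,v_{b,j}\}$, for blocks of height at least $j$, and the singletons $\{w_{j,l}\}$. As the one exception, $\{w_{k,1}\}$ is replaced by $\{t\}\cup\{w_{i,l}\mid i<k\}$, the component of $t$ in $F$.

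*Condition (a).* Let $0\le j\le k$. Define the *shortfall* of $u\ne t$ as $r_{ut}$ minus the size of a minimum $u,t$-cut in $G_j$. There are three cases.

* A source of height $a$ has the hyperedge-disjoint paths $s_b,v_{b,i},w_{i,1},t$ for $j<i\le a$, where the last step is absent if $i=k$. Its shortfall is at most $\min\{a,j\}$.
* A vertex $w_{i,l}\ne t$ with $i\le j$ has shortfall at most $i$.
* A vertex $w_{i,l}\ne t$ with $i>j$ has shortfall at most 0. If $i=k$, then $N/k\ge k$ decoys contain both it and $t$. If $i<k$, it has a path $w_{i,l},v_{b,i},s_b,v_{b,k},t$ for each of the $N/k$ blocks of height $k$, and these paths are hyperedge-disjoint.

All shortfalls are at most $j$, so $p_j\le j$.

*Condition (b).* A direct count gives $p_j(S)=j$ for $S\in\mathcal P_j$. Conversely, let $p_j(S)=j\ge1$. Then $S$ is a minimum cut in $G_j$ between $t$ and some vertex $u$ of shortfall exactly $j$. So $u$ is a source of height at least $j$ or one of the vertices $w_{j,l}$.

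If $j=k$, no edge of $F$ crosses $S$. Thus $S$ contains the component of $u$ or of $t$ in $F$, and both components belong to $\mathcal P_k$.

Now let $j<k$. If $u=s_b$, the vertices $v_{b,1},\dots,v_{b,j}$ and $w_{j,1}$ each meet just one edge of $G_j$. A minimum cut puts each of them on the side of its neighbor, so $S$ contains $B_{b,j}$ or $w_{j,1}$. If $u=w_{j,l}$, we may assume $u\notin S$ and $t\in S$. The cut then consists of the edge $\{u,t\}$ alone, so $S$ contains every block of height $k$.

*Conditions (c) and (d).* The decoy of $D_j$ at block $b$ has its endpoints in $d$ different members of $\mathcal P_j$, and no other decoy of $D_j$ meets $B_{b,j}$. A hyperedge $e_\pi$ meets a member of $\mathcal P_j$ only at the cell matched to the part containing $j$. An edge of cost 2 crosses at most two members.

By Lemma 1, the algorithm pays
$$\sum_{j=1}^k d\tau_j\frac Nj\ge(1-k\varepsilon)\,dN\mathcal H(k).$$
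Compare this with (1), and let $N\to\infty$ and $\varepsilon\to0$. The matching upper bound is [11, Theorem 2]. □

**Proof of Lemma 2.** We give one construction for each term of the maximum. The first uses antithetic sampling and the second uses a rotation sequence. Both are standard ways to keep sums of variables with prescribed marginals nearly constant (compare the work on mixability in [9]).

*First construction.* Generate the parts from left to right. A part starting at $i$ receives a number $\theta\in(0,1]$ and ends at $\min\{k,\lfloor i/\theta\rfloor\}$. For the first part, $\theta$ is uniform on $(0,1]$. For the part following $[i,a]$, it is uniform on $\big(\frac{a-i}{a},\frac{a-i+1}{a}\big]$.

We claim that a part starts at $i$ with probability $1/i$, and that its $\theta$ is then uniform on $(0,1]$. This holds for $i=1$. Whenever it holds for $i$, the interval $[i,a]$ is a part with probability $\nu_a$. So if it holds for all $i\le a<k$, then a part starts at $a+1$ with probability $a\nu_a=1/(a+1)$. Given this event, the preceding start is uniform on $\{1,\dots,a\}$, so the new $\theta$ is uniform on $(0,1]$. The claim follows by induction, and the partition is balanced.

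Let $i$, $i+u$ and $i'$ be three consecutive starts. The middle part has $\theta\le u/(i+u-1)$, so
$$i'>\frac{(i+u)(i+u-1)}u=4i-2+\frac{(u-i)(u-i+1)}u\ge4i-2.$$
Thus $i'\ge4i-1$. By induction, the $n$th part starts at $(2^n+1)/3$ or later. If $3k\le2^d$, there is no $d$th part.

*Second construction.* It suffices for balance that any $i\le a$ lie in the same part with probability $i/a$. Inclusion-exclusion then shows that $[i,a]$ is a part with probability $\nu_a$.

Let $Z$ be exponential with mean 1. Let $x<1<y$ be the two solutions of $z\mathrm e^{-z}=Z\mathrm e^{-Z}$, and put $\alpha=(1-x)/(y-x)$. The two branches contribute $1/(1-x)$ and $1/(y-1)$ to the density of $Z\mathrm e^{-Z}$. Hence, given $(x,y)$, we have $Z=y$ with probability $\alpha$. For integers $n$ define
$$P_n=nx+(y-x)\lceil n\alpha\rceil=n+(y-x)(\lceil n\alpha\rceil-n\alpha).$$
The following facts are immediate from this formula.

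* Each gap $P_{n+1}-P_n$ is $x$ (*short*) or $y$ (*long*). Their frequencies per unit length are $1-\alpha$ and $\alpha$.
* We always have $P_n\ge n$, and $P_n<n+1$ if $P_n$ begins a long gap.
* Fewer than $q=1/\alpha$ short gaps occur in a row.

Given a shift $s$, put marks at the points $\xi_n=\exp(P_n-s)$. For $2\le j\le k$, cut between $j-1$ and $j$ if $(j-1,j]$ contains a mark. Choose $s$ uniformly from $[0,T]$, and put $\ell=\ln(a/i)$. By dominated convergence, as $T\to\infty$ the probability that $i$ and $a$ lie in one part tends to
$$\mathbb E\big[(1-\alpha)(x-\ell)^++\alpha(y-\ell)^+\big]=\mathbb E(Z-\ell)^+=\mathrm e^{-\ell}=i/a.$$
There are finitely many partitions, so a subsequence of these distributions converges to a balanced one. It remains to bound the number $R$ of cuts, for arbitrary $x,y,s$. We may assume $R\ge1$.

Let $m$ be the least index such that $\xi_m>1$ and $P_m$ begins a long gap. Put $\mu=\ln\min\{\xi_m,k\}\ge0$. For $n\ge m$ we have $n-m<P_n-P_m+1$. So the marks of index at least $m$ make fewer than $\ln k-\mu+2$ cuts.

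Let $R_0$ be the number of cuts made by earlier marks. Each earlier mark in $(1,k]$ begins a short gap, so $R_0<q$. These marks are at most $\mathrm e^\mu$, and any two have ratio at most $\mathrm e^{qx}$. They therefore lie in an interval of length at most $\mathrm e^\mu qx$, and
$$R_0-2\le \mathrm e^\mu qx.\tag{2}$$

The logarithmic mean $(y-x)/(\ln y-\ln x)$ equals 1 and is at least the geometric mean. Hence $xy\le1$, and $qx=x(y-x)/(1-x)\le1+x\le2$. It follows that $y-x=q(1-x)\ge q-2$. Also $y=x+q(1-x)\le q$. Consequently
$$x=y\,\mathrm e^{-(y-x)}\le q\,\mathrm e^{2-q}.$$
The function $q^2\mathrm e^{-q}$ decreases for $q\ge2$. So if $R_0\ge3$, then (2) gives
$$R_0/3\le R_0-2\le R_0^2\,\mathrm e^{\mu+2-R_0}.$$
Thus $R_0\le\mu+2+\ln(3R)$, which also holds when $R_0\le2$.

Adding the two counts gives $R<\ln k+4+\ln(3R)$, that is, $3k>\mathrm e^{R-4}/R$. The right side increases for $R\ge1$. A partition with at least $d$ parts has $R\ge d-1$, and so it can occur only if $3k>\mathrm e^{d-5}/d$. □

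## 4 Lower Bounds for Arbitrary Requirements

When $k$ is large compared with $d$, we reuse endpoints. Each of the $d$ endpoints of a cheap hyperedge lies in its own hierarchy of cuts, and the hierarchies take turns at being violated. At the end of its turn, a cut must lose much of its deficiency at once. We arrange this by making it a meeting point of many decoys.

**Definition 2** A *schedule* for the phases $J,\dots,K$ consists of a finite set $X$ of *items* and $d$ laminar families of nonempty subsets of $X$. Their members are called *groups*, and equal sets in different families count as different groups. Every item lies in some group. A *subgroup* of $B$ is a group of the same family properly contained in $B$.

Each group $B$ has integers $J\le f_B\le q_B\le K$ and is *active* in the phases $f_B,\dots,q_B$. We require:

**(S1)** $q_B\le|B|$, and $q_C<f_B$ for every subgroup $C$ of $B$.

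**(S2)** Groups active in the same phase are disjoint.

Let $q_B^-$ be the largest $q_C$ over the subgroups $C$ of $B$, or $J-1$ if there is none. The *drop* of $B$ is $\Delta_B=f_B-q_B^-\ge1$. If $\Delta_B\ge2$, then $B$ *retires* in phase $f_B$. Let $\beta_j$ be the total drop of the groups retiring in phase $j$, and let $m_j$ be the number of other groups active in that phase. We also require:

**(S3)** $\beta_j<(d-1)m_j$ for $J\le j\le K$.

**Lemma 3** *For $d\ge2$, every schedule gives $\rho(d,2K)\ge d\sum_{j=J}^Km_j/|X|$.*

**Proof.** Take $d$ *classes*, each consisting of $n\ge K$ copies of the schedule. Form a tree with root $t$ and a vertex $v_B$ for each group $B$ of each copy. The parent of $v_B$ is the vertex of the smallest group having $B$ as a subgroup, or $t$ if there is none. For each class $l$ and each $J\le j\le K$, add a leaf $w_{j,l}$ of class $l$ as a child of $t$. Put $q(v_B)=q_B$ and $q(w_{j,l})=j$.

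Join each $v\ne t$ to its parent by $K$ parallel edges of zero cost, and give this pair the requirement $K+q(v)\le2K$. A cut containing two tree edges is already satisfied by $F$. So only the subtrees $T_v$ and their complements matter, and $T_v$ needs $q(v)$ further hyperedges. Write $T_B$ for $T_{v_B}$.

For each item $x$ of each copy, add a hyperedge of cost 1. For each of the $d$ families, it contains the vertex of the smallest group containing $x$, or $t$ if there is none. It crosses $T_B$ exactly when $x\in B$. Also join each $w_{j,l}$ to $t$ by $K$ parallel edges of cost 2. By (S1),
$$\mathrm{opt}\le dn|X|+2dK^2.\tag{3}$$

For each group $B$ that is active and does not retire in phase $j$, put one decoy in $D_j$. It contains $v_B$ and one extra endpoint in each of the other $d-1$ classes. Thus class $l$ receives $(d-1)nm_j$ extra endpoints. Place $\Delta_C$ of them at $v_C$ for each group $C$ of class $l$ retiring in phase $j$. Place the rest at $w_{j,l}$. By (S3), the rest number at least $n\ge K$.

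A decoy has exactly one endpoint in each class, so it crosses every subtree $T_v$, $v\ne t$, that it meets. Hence $p_j(T_v)$ equals $q(v)$ minus the number of endpoints in $T_v$ of decoys from $\bigcup_{i>j}D_i$.

The vertex $v_B$ receives one endpoint from each $D_i$ with $f_B<i\le q_B$, and $\Delta_B$ endpoints from $D_{f_B}$. This makes $q_B-q_B^-$ in all. Its proper descendants receive endpoints only from sets $D_i$ with $i<f_B$. For $j\ge J-1$ we conclude the following.

* If $j\ge f_B$, then $p_j(T_B)=\min\{q_B,j\}$.
* If $j<f_B$ and $B$ has no subgroup, then $p_j(T_B)=J-1$.
* If $j<f_B$ and $C$ is a subgroup with $q_C=q_B^-$, then $p_j(T_B)\le p_j(T_C)$.

Induction on $|B|$ gives $p_j(T_B)\le j$. It also shows that equality with $j\ge J$ requires $B$ or one of its subgroups to be active in phase $j$. Moreover, $p_j(\{w_{i,l}\})$ equals $i$ if $i\le j$, and is at most 0 otherwise. This proves (a).

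Let $\mathcal P_j$ consist of the subtrees of the active groups and the $d$ singletons $\{w_{j,l}\}$. These sets are disjoint by (S2). The complement of a subtree contains a vertex $w_{j,l}$ of another class, so (b) follows from the preceding paragraph. The endpoints of a decoy in $D_j$ lie in $d$ different members of $\mathcal P_j$, and the decoy created for $B$ is the only one in $D_j$ that meets $T_B$. This is (c). Condition (d) follows from (S2).

By Lemma 1, the algorithm pays at least $(1-K\varepsilon)\,d\cdot dn\sum_jm_j$. Compare this with (3), and let $n\to\infty$ and $\varepsilon\to0$. □

**Theorem 2** *For all integers $d\ge2$, $J\ge24d$ and $k\ge2J$,*
$$\rho(d,k)\ge\gamma_d\Big(1-\frac{4d}J\Big)\ln\frac k{2J}.$$
*In particular, $\liminf_{k\to\infty}\rho(d,k)/\ln k\ge\gamma_d$. For $d=2$ the instances are multigraphs.*

**Proof.** Put $K=\lfloor k/2\rfloor$, $\lambda=2^{1/d}$ and $\eta=1-1/\lambda$. Then $\gamma_d=d\eta/\ln\lambda$. The quantity $d\eta$ increases with $d$, so $d\eta\ge2-\sqrt2$.

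For $\theta\in[J,\lambda J)$ and integers $u$, let $\theta_u=\theta\lambda^u$. Let $U\ge0$ be least with $\theta_U\ge K$. For $0\le u\le U$, let $I_u$ be the set of integers in $(\theta_{u-1},\theta_u]\cap[J,K]$. These sets partition $\{J,\dots,K\}$. They are nonempty, because $J\in I_0$, $K\in I_U$ and $J(\lambda-1)>1$.

For $u=i+hd$ with $0\le i<d$, put $\sigma_u=\lceil\theta_i\rceil2^h$. Then
$$\theta_u\le\sigma_u\le(1+1/J)\theta_u<2K.$$
Let $X=\{1,\dots,M\}$ with $M=(2K)!$. The groups of index $u$ are obtained by cutting $X$ into consecutive runs of length $\sigma_u$. They belong to family $u\bmod d$ and are active in the phases of $I_u$. Each family is laminar, and (S1) and (S2) hold.

Groups of index 0 do not retire. A group $B$ of index $u\ge1$ has $f_B=\lfloor\theta_{u-1}\rfloor+1$ and $q_B^-\ge\lfloor\theta_u/2\rfloor$. The latter is an equality if $u\ge d$, and follows from $\theta_u/2<J$ if $u<d$. Therefore
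$$\Delta_B\le(\tfrac12-\eta)\theta_u+2.\tag{4}$$

For a single $\theta$, all groups of one index retire together, and (S3) can fail. We spread the retirements over the phases by choosing $\ln\theta$ uniformly at random.

Fix a phase $j$, and let $z=\theta_u$ for the index $u$ with $j\in I_u$. Then $z$ has density $1/(z\ln\lambda)$ on $[j,\lambda j)$. The $M/\sigma_u$ active groups can retire in phase $j$ only if $z\ge\lambda(j-1)$. Hence
$$\frac{\mathbb E\,m_j}M\ge\frac J{J+1}\int_j^{\lambda(j-1)}\frac{dz}{z^2\ln\lambda}=\frac J{J+1}\cdot\frac{\eta-1/j}{(j-1)\ln\lambda}\ge\frac{\eta-2/J}{(j-1)\ln\lambda}.$$
By (4),
$$\frac{\mathbb E\,\beta_j}M\le\Big(\frac12-\eta+\frac2J\Big)\frac{\ln(j/(j-1))}{\ln\lambda}\le\frac{1/2-\eta+2/J}{(j-1)\ln\lambda}.$$
Since $d\eta\ge2-\sqrt2>7/12\ge1/2+2d/J$, these two bounds give $\mathbb E\,\beta_j<(d-1)\,\mathbb E\,m_j$.

Only finitely many systems of groups arise as $\theta$ varies. Approximate their probabilities by rationals, and take a disjoint union of copies in these proportions. Both $m_j$ and $\beta_j$ are additive under disjoint unions, so every sufficiently close approximation satisfies (S3). Lemma 3 then gives, in the limit,
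$$\rho(d,k)\ge\frac{d(\eta-2/J)}{\ln\lambda}\sum_{j=J}^K\frac1{j-1}\ge\gamma_d\Big(1-\frac{4d}J\Big)\ln\frac K{J-1}.$$
Finally, $K/(J-1)\ge k/(2J)$. □

**Corollary 1** *For all $d\ge2$ and $k\ge1$,*
$$\rho(d,k)\ge\tfrac d2\log_2(k+1)\ge\tfrac d2\mathcal H(k)\qquad\text{and}\qquad\rho(d,k)\ge(d-C\ln d)\mathcal H(k),$$
*where $C$ is an absolute constant.*

**Proof.** Theorem 1 covers $k=1$. Otherwise let $2^{h+1}\le k<2^{h+2}$, and take $J=1$ and $K=|X|=2^h$. Let one family consist of the dyadic intervals of $X$, and leave the others empty. A group of size $2^u$ is active when $2^{u-1}<j\le2^u$. All drops are 1, so this is a schedule, and $\sum_jm_j/|X|=1+h/2$. Lemma 3 gives the first bound.

For the second bound we may assume that $d$ is large. By Theorem 1 we may also assume that $3k>2^d$, so that $\mathcal H(k)=\Omega(d)$. Theorem 2 with $J=24d^2$ now gives
$$\rho(d,k)\ge(d-O(1))(\mathcal H(k)-O(\ln d))\ge(d-O(\ln d))\mathcal H(k).\qquad\square$$

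## 5 A Limit on Laminar Examples

Call a run *laminar* if the sets that receive a positive dual value, taken over all phases together, form a laminar family. By Lemma 1, the runs in Theorem 1 are laminar. The next theorem shows that the range of $k$ in Theorem 1 cannot be extended beyond $\mathrm e^{d+1}$ by such runs.

**Theorem 3** *If $\mathcal H(k)>d+1$, then every laminar run has ratio at most*
$$d\Big(\mathcal H(k)-\frac{\mathcal H(k)-d-1}{2k^2}\Big).$$

**Proof.** Let $O$ be an optimal solution, scaled so that $c(O)=1$. Let $O_j$ be the part of $O$ not bought before phase $j$. Let $y^j$ be the dual solution of phase $j$, and let $Y_j$ be its total value (zero if $j>r_{\max}$). A set with $y_S^j>0$ has $|\delta_{O_j}(S)|\ge j$, so
$$jY_j\le\sum_Sy_S^j|\delta_{O_j}(S)|\le c(O_j)\le1.\tag{5}$$
Write the ratio of the run as $d(\mathcal H(k)-\zeta)$. By [11, Lemma 2], $\sum_jY_j\ge\mathcal H(k)-\zeta$. Together with (5), this gives $Y_j\ge1/j-\zeta$ for every $j$. In particular $c(O-O_1)\le\zeta$.

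Call a pair $(j,S)$ *exact* if $j\ge2$, $y_S^j>0$, and $\delta_{O_j}(S)$ consists of exactly $j$ hyperedges, all in $O_1$. By (5), the sets with $|\delta_{O_j}(S)|>j$ carry at most $j\zeta$ of the value of $y^j$. The sets crossed by a member of $O_j-O_1$ carry at most $\zeta$. So the exact pairs have total value at least
$$\sum_{j=2}^k\Big(\frac1j-(j+2)\zeta\Big)\ge\mathcal H(k)-1-2k^2\zeta.\tag{6}$$

Let $\mathcal C$ be the family of distinct cuts $\delta_{O_1}(S)$ of exact pairs. A cut $Q\in\mathcal C$ determines its phase, namely $j=|Q|$. Hence the exact pairs with cut $Q$ have total value at most $c_e$, for every $e\in Q$. In particular, each such $e$ has positive cost, and so has degree at most $d$.

Consider a subfamily $\mathcal C'\subseteq\mathcal C$ with union $O'$. Represent each of its cuts by one set $S$, and associate with it the set of incidences $\{(e,v)\mid e\in O',\ v\in e\cap S\}$. These incidence sets are distinct, have at least two elements each, and form a laminar family on at most $d|O'|$ elements. Thus $|\mathcal C'|\le d|O'|$.

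By Hall's theorem, we can choose one hyperedge from each cut in $\mathcal C$ so that none is chosen more than $d$ times. The exact pairs therefore have total value at most $d\,c(O)=d$. With (6), this gives $\zeta\ge(\mathcal H(k)-d-1)/(2k^2)$. □

## 6 Remark

Our lower bounds concern the algorithm of [5, 11], not the approximability of the problem. Theorem 1 remains true if the algorithm ends by deleting redundant hyperedges from the whole output, because each source needs all the decoys at its cells. We make no such claim for Theorem 2.

For fixed $d$ and growing $k$ we have not determined the exact coefficient of $\ln k$. It lies between $\gamma_d$ and $d$, and for graphs between $1.69$ and $2$. Theorem 3 suggests that $d\mathcal H(k)$ may cease to be tight for large $k$, but we do not know how to remove its laminarity assumption.
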